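\documentclass[12pt]{article}
\usepackage{geometry}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{thm}{Theorem}
\newtheorem{lm}{Lemma}
\theoremstyle{remark}
\newtheorem{rmq}{Remark}
\DeclareMathOperator*{\argmin}{Argmin}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Jt}{\widetilde{J}}
\newcommand{\Cn}{\mathbf{C}_n}
\newcommand{\risk}{\mathcal{R}}

\title{The Multiscale Smooth-Lasso: Sparsity Inequalities under arbitrary correlation between neighboring covariates}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study sparse linear regression with ordered covariates, where $p$ may be much larger than $n$. The Smooth-Lasso was designed for strongly correlated neighboring covariates, but its Sparsity Inequality requires these correlations to be small, and later versions require a restricted eigenvalue. We remove this restriction by replacing the $l_1$ norm with a convex multiscale penalty computed from the design. The resulting estimator satisfies an oracle inequality with leading constant one and with the minimax remainder $\sigma^2s\log(ep/s)/n$. The Gram matrix only has to be comparable, on sparse vectors, to some matrix of bounded bandwidth, which is unknown and may be singular. For Gaussian covariates with any such covariance matrix, order $s\log p$ observations suffice. The change of penalty is necessary: on a tridiagonal design, the Smooth-Lasso has error at least of order $n^{-1/2}$ for every value of its tuning parameters. We also extend the construction to covariates indexed by a planar grid.
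\end{abstract}

\section{Introduction}

Consider the regression model
\begin{equation}\label{model}
y_i=x_i\beta^*+\varepsilon_i,\qquad i=1,\ldots,n,
\end{equation}
with independent $\mathcal N(0,\sigma^2)$ errors and known $\sigma>0$. The $n\times p$ matrix $X$ has rows $x_i$ and columns $\xi_j$, and is deterministic unless otherwise stated. We write $Y=(y_1,\ldots,y_n)'$, $\Cn=n^{-1}X'X$ and $\mathcal A^*=\{j:\beta_j^*\ne0\}$. On $\R^n$ we use the norm $\|a\|_n^2=n^{-1}\sum_ia_i^2$ and its inner product $\langle\cdot,\cdot\rangle_n$. The \emph{Smooth-Lasso} (S-Lasso) of Hebiri \cite{H} is
\begin{equation}\label{slasso}
\hat\beta^{SL}\in\argmin_{\beta\in\R^p}\bigl\{\|Y-X\beta\|_n^2+\lambda|\beta|_1+\mu\beta'\Jt\beta\bigr\},
\qquad \beta'\Jt\beta=\sum_{j=2}^p(\beta_j-\beta_{j-1})^2 .
\end{equation}
It is intended for ordered covariates with large correlations between neighbors. Its Sparsity Inequality \cite[Theorem 4]{H} bounds $\|X\hat\beta^{SL}-X\beta^*\|_n^2$ by a multiple of $\sigma^2|\mathcal A^*|\log(p)/n$, under two assumptions. Assumption (A1) bounds $\beta^{*\prime}\Jt\beta^*$. Assumption (A2) asks each relevant covariate to have absolute correlation at most $1/(16|\mathcal A^*|)$ with every other covariate, its neighbors included. The designs that motivate the method are therefore excluded.

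Later results weaken (A2), but their fast rates still involve the inverse of an eigenvalue. Hebiri and van de Geer \cite{HvdG} use a restricted eigenvalue of $K=\Cn+\mu\Jt$. Increasing $\mu$ improves this eigenvalue at the cost of a bias term $\mu^2|\Jt\beta^*|_2^2$. A similar tradeoff appears for the graph penalties of \cite{Li,Tran}. For the Lasso and Slope, Bellec, Lecu\'e and Tsybakov \cite{BLT} obtain oracle inequalities with leading constant one and the minimax remainder $\sigma^2s\log(ep/s)/n$ for $s$-sparse vectors, again under conditions of restricted eigenvalue type. Without such conditions, the Lasso and other coordinate-separable penalties can have error of order $n^{-1/2}$ \cite{DHL,ZWJ}.

In this paper we obtain the minimax remainder, with leading constant one, while allowing neighboring covariates to be arbitrarily collinear. We keep the criterion \eqref{slasso} and replace $|\beta|_1$ by a penalty $\Omega(\beta)$ built from a block tridiagonal matrix $G$. The identity matrix gives back the S-Lasso, and we choose $G$ from $X$ by a semidefinite program. We call the result the \emph{Multiscale Smooth-Lasso} (MS-Lasso). Our assumption compares $K$, on sparse vectors, with an unknown block tridiagonal matrix, where the classical assumptions compare it with the identity. No eigenvalue of this matrix enters the bounds. We also prove that no tuning of the original S-Lasso achieves this.

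Several other classes of ill-conditioned designs are known to be tractable. The closest work is that of Kelner, Koehler, Meka and Rohatgi \cite{KKMR1}. They use recursive separators to treat Gaussian designs whose \emph{inverse} covariance has small treewidth. They also treat covariance matrices with $d$ non-zero entries per row, by a randomized preconditioner, but in time roughly $d^s\mathrm{poly}(p)$. Their papers \cite{KKMR2,KKMR3} allow a few outlying eigenvalues or latent factors, whereas a banded matrix can have order $p$ nearly degenerate directions. The cluster group Lasso \cite{BRGZ} allows collinearity inside clusters but needs a compatibility condition between them. Arbitrary designs are treated in \cite{CMS} when the support is random. Das and Kempe \cite{DK} give an approximation scheme for subset selection with a given covariance matrix of constant bandwidth. This does not apply to $\Cn$ when $p\gg n$, since a Gram matrix of bandwidth $m$ with non-zero diagonal has $p\le(m+1)n$. To our knowledge, the MS-Lasso is the first estimator defined by convex programs of polynomial size that attains the minimax rate for every support and every unknown covariance matrix of bounded bandwidth.

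The construction combines nested dissection \cite{George}, in a way related to \cite{KKMR1}, with averaging over shifts, as in \cite{Baker,CD}. The proofs use Maurey's sampling argument, in the spirit of the transfer principle of \cite{Oliveira}, and the convexity argument of \cite{KLT} for the leading constant.

Section~\ref{sec:proc} defines the procedure. Section~\ref{sec:theory} contains the Sparsity Inequality, its application to Gaussian designs and the lower bound for the S-Lasso. Section~\ref{sec:ext} treats planar grids. The proofs are collected in two appendices.

\section{The MS-Lasso procedure}\label{sec:proc}

Fix an integer $m\ge1$, the range over which correlations are unrestricted, and let $q=\lceil p/m\rceil$. For $t\in\Z$, \emph{cell} $t$ is the set $\{(t-1)m+1,\ldots,tm\}\cap\{1,\ldots,p\}$. It is empty unless $1\le t\le q$. For $T\subset\Z$, let $E_T$ be the space of vectors in $\R^p$ that vanish outside the cells in $T$. Intervals such as $(a,b)$ are intervals of integers. Let $s(\beta)$ be the number of cells on which $\beta$ is not zero, so that $s(\beta^*)\le|\mathcal A^*|$.

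For a positive semidefinite matrix $G$, put $|v|_G^2=v'Gv$. We call $G$ \emph{local} if $u'Gv=0$ whenever $u\in E_{\{t\}}$, $v\in E_{\{t'\}}$ and $|t-t'|\ge2$. Every positive semidefinite matrix of bandwidth at most $m$ is local, and in particular so is $\Jt$.

We also fix an even integer $k\ge12$, which governs the largest sparsity to be handled, and set
\[
L=\lfloor\log_2k\rfloor+1,\qquad h=kL/2 .
\]
A \emph{window} is a set of $L$ consecutive cells. An interval is \emph{short} if it has at most $kL$ elements.

\paragraph{The penalty.} Let $G$ be local, and let $\Pi_T$ be the orthogonal projector onto $G^{1/2}E_T$. Let $R$ be the smallest power of two with $R\ge q$. For $t\in\Z$ and each scale $r\in\{1,2,4,\ldots,R\}$, define
\[
Q_{t,r}=\Pi_{(t-r,t+r)}-\Pi_{(t-r,t)}-\Pi_{(t,t+r)},\qquad w_r=\lceil 2r/L\rceil^{1/2}.
\]
Put $\pi_r=1/(2r)$ for $r<R$ and $\pi_R=1/R$, so that $\sum_r\pi_r=1$. The penalty and the estimator are
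\begin{gather}
\Omega(\beta)=\sum_r\sum_{t=1}^q\pi_rw_r\,|Q_{t,r}G^{1/2}\beta|_2,\label{pen}\\
\hat\beta\in\argmin_{\beta\in\R^p}\bigl\{\|Y-X\beta\|_n^2+\lambda\Omega(\beta)+\mu\beta'\Jt\beta\bigr\}.\label{ms}
\end{gather}
For a shift $\tau\in\{0,\ldots,R-1\}$, let $r_\tau(t)=\gcd(t+\tau,R)$. If $\tau$ is uniform, then $r_\tau(t)=r$ with probability $\pi_r$.

\begin{lm}\label{lm:Q}
Let $G$ be local.
\begin{itemize}
\item[(i)] $Q_{t,r}$ is an orthogonal projector of rank at most $m$, with range inside $G^{1/2}E_{(t-r,t+r)}$.
\item[(ii)] $Q_{t,r}G^{1/2}\beta=0$ if $\beta$ vanishes on the three cells $t-r$, $t$ and $t+r$.
\item[(iii)] For every shift, $\sum_{t=1}^qQ_{t,r_\tau(t)}=\Pi_\Z$. Hence $\sum_{r,t}\pi_r|Q_{t,r}G^{1/2}\beta|_2^2=|\beta|_G^2$.
\end{itemize}
\end{lm}

\begin{rmq}[Two special cases]
Take $m=1$. If $G$ is the identity, then $\Omega$ is a multiple of $|\cdot|_1$ and \eqref{ms} is the S-Lasso. If $G=\Jt$, then away from the boundary
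\[
|Q_{t,r}G^{1/2}\beta|_2=(2r)^{-1/2}\,|\beta_{t-r}-2\beta_t+\beta_{t+r}|,
\]
so that $\Omega$ is a fusion penalty acting at all dyadic scales.
\end{rmq}

\paragraph{The choice of $G$.} Recall that $K=\Cn+\mu\Jt$. Let $G_0$ solve the semidefinite program that minimizes $\kappa\ge1$ over local matrices $G_0$ subject to
\begin{equation}\label{sdp}
|v|_K^2\le|v|_{G_0}^2\le\kappa|v|_K^2\qquad\text{for every short interval $I$ and every $v\in E_I$.}
\end{equation}
This program is feasible under Assumption (B) below, and its minimum is then attained by compactness. It only sees short intervals. To control long ones we add a block diagonal term, and define $G$ by
\begin{equation}\label{G}
\begin{gathered}
|v|_G^2=|v|_{G_0}^2+\frac1h\sum_{t=1}^q\psi_t(v)^2,\\
\psi_t(v)=\min\bigl\{|b|_{G_0}:\ b\in E_{(t-h,t+h)},\ b=v\text{ on cell }t\bigr\}.
\end{gathered}
\end{equation}
Each $\psi_t^2$ is a quadratic form in the coordinates of cell $t$, given by a Schur complement. Hence $G$ is local. The MS-Lasso is the estimator \eqref{ms} with this $G$.

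\begin{rmq}[Implementation]
The constraint \eqref{sdp} consists of at most $2q$ linear matrix inequalities. By Lemma~\ref{lm:Q}, $\Omega$ is a sum of at most $q\log_2(4q)$ Euclidean norms, each involving at most $3m$ coefficients. Thus \eqref{ms} is a second-order cone program, and a generalized Lasso when $m=1$. Both programs have size polynomial in $n$ and $p$, whatever the values of $m$ and $k$. We analyze their exact solutions.
\end{rmq}

\section{Theoretical results in high dimension}\label{sec:theory}

\subsection{Sparsity Inequality}

We make one assumption on the design.
\begin{itemize}
\item {\it Assumption (B). There exist a local matrix $\Sigma$ and $\phi\in(0,1]$ such that
\[
\phi\,|v|_\Sigma^2\le|v|_K^2\le|v|_\Sigma^2
\]
for every $v$ whose non-zero cells can be covered by $k$ windows.}
\end{itemize}
The procedure uses neither $\Sigma$ nor $\phi$, and $\Sigma$ may be singular. If the inequalities hold for $\Cn$ and $\Sigma$, they hold for $K$ and $\Sigma+\mu\Jt$. When $\Sigma$ is a multiple of the identity, (B) is a classical sparse eigenvalue condition. Here are two examples beyond that case.

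First, if $\Cn$ has bandwidth at most $m$, then (B) holds with $\Sigma=K$ and $\phi=1$, for every $k$. This includes the tridiagonal correlation matrix with off-diagonal entries $1/2$. Its smallest eigenvalue on $s$ consecutive indices is $1-\cos(\pi/(s+1))$, so that restricted eigenvalue bounds for the Lasso lose a factor of order $s^2$.

Second, let $Z$ be a design with $c_1|u|_2^2\le\|Zu\|_n^2\le c_2|u|_2^2$ for all $u$ having at most $2mkL$ non-zero entries. Let each $\xi_j$ be an \emph{arbitrary} linear combination of columns $j,\ldots,j+m$ of $Z$, and write $X=ZA$. Then (B) holds with $\Sigma=c_2A'A+\mu\Jt$ and $\phi=c_1/c_2$.

Given an integer $s_0\in\{1,\ldots,q\}$ and $\eta\in(0,1)$, we take
\begin{equation}\label{lambda}
\lambda=9\sigma\sqrt{\frac{m+\log(eq/s_0)+s_0^{-1}\log(1/\eta)}{n}} .
\end{equation}
Write $\risk(\beta)=\|X\beta-X\beta^*\|_n^2+\mu\beta'\Jt\beta$.

\begin{thm}\label{th:main}
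Consider the model \eqref{model} with any $\beta^*\in\R^p$. Let $\mu\ge0$, let $\lambda$ be given by \eqref{lambda}, and suppose that Assumption (B) holds. With probability at least $1-\eta$, the MS-Lasso satisfies
\begin{equation}\label{SI}
\risk(\hat\beta)+\frac\lambda4\,\Omega(\hat\beta-\beta)\le\risk(\beta)+\frac{36\lambda^2}{\phi^2}\max\{s(\beta),s_0\}
\end{equation}
simultaneously for all $\beta$ with $s(\beta)\le2^{-19}\phi^2k$.
\end{thm}

Suppose that $1\le s(\beta^*)\le2^{-19}\phi^2k$ and $p\ge2$, and take $\beta=\beta^*$, $s_0=1$ and $\eta=1/p$. This value of $\lambda$ does not depend on the sparsity. For an absolute constant $c$, we get
\[
\|X\hat\beta-X\beta^*\|_n^2\le\frac{c\,\sigma^2}{\phi^2}\,\frac{|\mathcal A^*|(m+\log p)}{n}+\mu\beta^{*\prime}\Jt\beta^* .
\]
So the rate of \cite[Theorem 4]{H} survives arbitrary collinearity over a range $m$ as large as $\log p$. The last term is the one that (A1) serves to control, and it disappears when $\mu=0$. The bound on $\Omega(\hat\beta-\beta^*)$ takes the place of the $l_1$ bound of \cite{H}. If $\Cn$ is itself banded, one may take $k=2^{19}q$, and there is no restriction on the sparsity. We have not optimized the constants.

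\begin{rmq}[Optimality]
Let $\mu=0$ and $|\mathcal A^*|\le s\le\min\{2^{-19}\phi^2k,\,q/4\}$. With $s_0=s$ and $\eta=(s/eq)^s$, the error is at most a multiple of $\phi^{-2}\sigma^2s\{m+\log(eq/s)\}/n$. For fixed $m$ and $\phi$, this is the minimax rate $\sigma^2s\log(ep/s)/n$ on \emph{each} design that satisfies (B) and has $\|\xi_j\|_n=1$ for all $j$.

Indeed, keep one column from each odd cell. On these $p'=\lceil q/2\rceil$ columns, $\Sigma$ is diagonal with entries at least one, so $\|Xv\|_n^2\ge\phi|v|_2^2$ for $2s$-sparse $v$. For any design with $p'$ normalized columns and $s\le p'/2$, the minimax squared $l_2$ risk over $s$-sparse vectors is at least $c\sigma^2s\log(ep'/s)/n$ \cite[Section 7]{BLT}. Replacing a fit by the nearest $s$-sparse fit at most doubles its distance to $X\beta^*$. The minimax prediction risk is therefore at least $\phi/4$ times this quantity.
\end{rmq}

\begin{rmq}[Relation to (A2)]
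Assumption (A2) does not restrict correlations between two irrelevant covariates, so neither of (A2) and (B) implies the other. The usual randomization device gives one procedure that covers both. Simulate $W\sim\mathcal N(0,\sigma^2I_n)$, so that $Y+W$ and $Y-W$ are independent, with noise variance $2\sigma^2$. Compute the S-Lasso and, if \eqref{sdp} is feasible, the MS-Lasso from $Y+W$. Then project $Y-W$ onto the span of the fits. By Pythagoras' theorem, the squared error exceeds that of the better fit by at most $2\sigma^2/n$ times a $\chi^2$ variable with at most two degrees of freedom.
\end{rmq}

\subsection{Gaussian designs with unknown covariance}

The next result shows that (B) holds for locally dependent Gaussian covariates, even when $p\gg n$. It also bounds the error on a new observation.

\begin{thm}\label{th:gauss}
Let the rows of $X$ be i.i.d.\ $\mathcal N(0,\Psi)$ and independent of the noise. Suppose that $\gamma\Sigma_0\preceq\Psi\preceq\Sigma_0$ for some local matrix $\Sigma_0$ and some $\gamma\in(0,1]$, and that $n\ge64k(mL+\log q)$. Then Assumption (B) holds with $\phi=\gamma/9$, with probability at least $1-2e^{-n/64}$.

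If moreover $\mu=0$, $\lambda$ is given by \eqref{lambda} and $s:=\max\{s(\beta^*),s_0\}\le2^{-19}\phi^2k$, then with probability at least $1-\eta-2e^{-n/64}$,
\[
\|X\hat\beta-X\beta^*\|_n^2\le36\phi^{-2}\lambda^2s
\qquad\text{and}\qquad
|\hat\beta-\beta^*|_\Psi^2\le676\,\phi^{-5}\lambda^2s .
\]
\end{thm}

One may take the largest even $k$ allowed by the sample size, which requires no knowledge of $\Psi$ or $\beta^*$. Every covariance matrix of bandwidth at most $m$ has $\gamma=1$, whether or not it is stationary or invertible. For all of them, order $s\{m\log(es)+\log p\}$ observations give an error of order $\sigma^2s(m+\log p)/n$, with absolute constants.

\subsection{A lower bound for the S-Lasso}

Theorem~\ref{th:main} is false for the estimator \eqref{slasso}, even with oracle tuning. We use nearly parallel pairs of columns, as in \cite{ZWJ}. The lower bound of that paper concerns coordinate-separable penalties and does not cover the fusion term.

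\begin{thm}\label{th:lower}
Let $p=n\ge200$ be even and let $200\sigma/\sqrt n\le a\le\sigma\sqrt n$. Put $\beta^*=(a,-a,0,\ldots,0)'$. There is a design whose Gram matrix is tridiagonal, with unit diagonal and non-negative entries, such that with probability at least $0.99$,
\[
\inf_{\lambda\ge0,\ \mu\ge0}\|X\hat\beta^{SL}-X\beta^*\|_n^2\ge\frac{a\sigma}{100\sqrt n}.
\]
\end{thm}

For $a=\sigma$ and large $n$ we have $\beta^{*\prime}\Jt\beta^*=5\sigma^2$. Thus (A1) holds, and yet the error is at least of order $\sigma^2/\sqrt n$. For $a=\sigma\sqrt n$ the S-Lasso is inconsistent. On the same designs, the MS-Lasso with $m=1$ and $\mu=0$ has error $O(\sigma^2\log(n)/n)$, uniformly in $a$.

\section{Extension and comparison}\label{sec:ext}

Suppose now that the cells are indexed by the grid $\{1,\ldots,N\}^2$, with $N\ge2$ and at most $m$ covariates in each cell. A positive semidefinite matrix $\Sigma$ is local if cells at sup-distance at least two are $\Sigma$-orthogonal. In this section $\Sigma$ is given, and $\Pi_T$ projects onto $\Sigma^{1/2}E_T$.

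Let $R$ be the smallest power of two with $R\ge N$. For $\tau\in\{0,\ldots,R-1\}^2$ and $r\in\{1,2,4,\ldots,R\}$, put
\[
\Lambda_{\tau,r}=\{t\in\Z^2:\ r\text{ divides }t_1+\tau_1\text{ or }t_2+\tau_2\}.
\]
For $r<R$, the complement of $\Lambda_{\tau,2r}$ is a union of squares with $(2r-1)^2$ points each. Let $\mathcal D_{\tau,r}$ be the family of those that meet the grid, and let $\mathcal D_{\tau,R}$ consist of the grid itself. With $x=5\log(2N)+\log(1/\eta)$, define
\begin{equation}\label{pen2}
\Omega(\beta)=\frac1{R^2}\sum_\tau\sum_r\sum_{D\in\mathcal D_{\tau,r}}
\bigl(2\sqrt{rm}+\sqrt{2x}\bigr)\,\bigl|(\Pi_D-\Pi_{D\setminus\Lambda_{\tau,r}})\Sigma^{1/2}\beta\bigr|_2 .
\end{equation}

\begin{thm}\label{th:grid}
Let $\Sigma$ be local on the grid, let $s\ge1$, and put $H=m\log_2(4N)+x$. Suppose that one of the following holds:
\begin{itemize}
\item[(i)] $X$ is deterministic and $\Cn=\Sigma$;
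\item[(ii)] the rows of $X$ are i.i.d.\ $\mathcal N(0,\Sigma)$, independent of the noise, and $n\ge2^{13}sH$.
\end{itemize}
Let $\hat\beta$ solve \eqref{ms} with the penalty \eqref{pen2}, $\lambda=8\sigma/\sqrt n$ and $\mu=0$. With probability at least $1-6\eta$,
\[
\|X\hat\beta-X\beta^*\|_n^2\le\min_{s(\beta)\le s}\Bigl\{\|X\beta-X\beta^*\|_n^2+2^{13}\sigma^2\,\frac{s(\beta)H}{n}\Bigr\}.
\]
\end{thm}

For fixed $m$, the rate $\sigma^2s\log(p)/n$ thus holds for every local matrix on the grid. The reason is that a separator at scale $r$ has dimension of order $rm$, but meets a given cell for only a fraction of order $1/r$ of the shifts. Compare this with the case where the \emph{inverse} covariance is supported on a grid. There, \cite{KKMR1} gives covariances for which every preconditioned Lasso needs a power of $p$ observations to recover $O(\log p)$-sparse vectors.

\section{Conclusion}

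The fusion term of the S-Lasso does not protect its Sparsity Inequality against collinear neighbors. A multiscale version of its $l_1$ term does, at the minimax rate and without knowledge of the covariance. Our guarantees concern prediction and the seminorm $\Omega$. Sign recovery is impossible under (B) alone, since two successive columns may be equal. On the planar grid, we leave open whether order $s\log p$ observations suffice when the covariance is unknown.

\section*{Appendix A.}

This appendix proves Lemma~\ref{lm:Q} and Theorem~\ref{th:main}.

\begin{proof}[Proof of Lemma~\ref{lm:Q}]
(i) By locality, $G^{1/2}E_{(t-r,t)}$ and $G^{1/2}E_{(t,t+r)}$ are orthogonal. Together with $G^{1/2}E_{\{t\}}$, which has dimension at most $m$, they span $G^{1/2}E_{(t-r,t+r)}$.

(ii) Write $\beta=\beta^-+\beta^++\beta^o$, with $\beta^-\in E_{(t-r,t)}$, $\beta^+\in E_{(t,t+r)}$ and $\beta^o$ supported outside $[t-r,t+r]$. The projector $Q_{t,r}$ annihilates $G^{1/2}\beta^\pm$ by construction. By locality, $G^{1/2}\beta^o$ is orthogonal to $G^{1/2}E_{(t-r,t+r)}$, so it is annihilated too.

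(iii) Choose $t_0\in\{1,\ldots,R\}$ with $r_\tau(t_0)=R$. Then $\Pi_\Z=\Pi_{(t_0-R,t_0+R)}$. If $r_\tau(t)=r\ge2$, the intervals $(t-r,t)$ and $(t,t+r)$ have radius $r/2$, and their centers satisfy $r_\tau(t\pm r/2)=r/2$. If $r=1$, they are empty. Apply the identity $\Pi_{(t-r,t+r)}=Q_{t,r}+\Pi_{(t-r,t)}+\Pi_{(t,t+r)}$ recursively, starting from $(t_0,R)$. Each $t\in(t_0-R,t_0+R)$ occurs exactly once as a center, and $Q_{t,r}=0$ when cell $t$ is empty. This gives the first identity. The second follows by evaluating the quadratic forms at $G^{1/2}\beta$ and averaging over $\tau$.
\end{proof}

We next isolate the standard convexity argument.

\begin{lm}\label{lm:basic}
Let $\hat\beta$ solve \eqref{ms}, where $\Omega=\Omega_1+\Omega_2$ is any sum of two seminorms, and let $\Omega_2(\beta)=0$. Suppose that, for some $\alpha,\Gamma\ge0$ and all $\delta\in\R^p$,
\[
\langle\varepsilon,X\delta\rangle_n\le\frac\lambda4\bigl(\alpha|\delta|_K+\Omega(\delta)\bigr),
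\qquad
\Omega_1(\delta)\le\Gamma|\delta|_K+\frac18\Omega(\delta).
\]
Then $\risk(\hat\beta)+\frac\lambda4\Omega(\hat\beta-\beta)\le\risk(\beta)+\lambda^2(\Gamma+\alpha/4)^2$.
\end{lm}

\begin{proof}
Let $\delta=\hat\beta-\beta$. The criterion is $|\cdot|_K^2$ plus a convex function, so its value at $\beta$ exceeds its minimum by at least $|\delta|_K^2$. This reads
\[
\risk(\hat\beta)+|\delta|_K^2\le\risk(\beta)+2\langle\varepsilon,X\delta\rangle_n+\lambda\{\Omega(\beta)-\Omega(\hat\beta)\}.
\]
Since $\Omega_2(\hat\beta)=\Omega_2(\delta)$, we have
\[
\Omega(\beta)-\Omega(\hat\beta)\le2\Omega_1(\delta)-\Omega(\delta)\le2\Gamma|\delta|_K-\tfrac34\Omega(\delta).
\]
Hence $\risk(\hat\beta)+\frac\lambda4\Omega(\delta)-\risk(\beta)\le2\lambda(\Gamma+\alpha/4)|\delta|_K-|\delta|_K^2$. Maximizing the right side over $|\delta|_K$ gives the result.
\end{proof}

For the rest of this appendix, (B) holds and $G$ is given by \eqref{G}. The pair $(\Sigma,1/\phi)$ is feasible for \eqref{sdp}, so $\kappa\le1/\phi$.

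\begin{lm}\label{lm:G}
The matrix $G$ has the following properties.
\begin{itemize}
\item[(i)] If the non-zero cells of $v$ can be covered by $k/2$ windows, then $|v|_G\le\sqrt2\,\phi^{-1}|v|_K$.
\item[(ii)] For every interval $I$ and every $v\in E_I$, we have $|v|_K^2\le6\lceil|I|/(kL)\rceil\,|v|_G^2$.
\item[(iii)] For every $v$, we have $|v|_\Sigma^2\le4\phi^{-1}|v|_G^2$.
\end{itemize}
\end{lm}

\begin{proof}
(i) Split $v=\sum_iv^i$ along its maximal runs $I_i$ of non-zero cells. The $v^i$ are orthogonal for every local matrix, and $|I_i|\le h$. If $t\in I_i$, then $I_i\subset(t-h,t+h)$, so $\psi_t(v^i)\le|v^i|_{G_0}$. If $t\notin I_i$, then $\psi_t(v^i)=0$. Therefore
\[
|v^i|_G^2\le2|v^i|_{G_0}^2\le2\phi^{-1}|v^i|_K^2\le2\phi^{-1}|v^i|_\Sigma^2 .
\]
Summing over $i$ gives $|v|_G^2\le2\phi^{-1}|v|_\Sigma^2\le2\phi^{-2}|v|_K^2$.

(ii) Choose a residue class $\mathcal Z$ modulo $2h$ such that
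\[
\sum_{t\in\mathcal Z}\psi_t(v)^2\le\frac1{2h}\sum_t\psi_t(v)^2 .
\]
For $t\in\mathcal Z$, let $b^t$ attain the minimum defining $\psi_t(v)$, with $b^t=0$ when $v$ vanishes on cell $t$. Put $u=\sum_{t\in\mathcal Z}b^t$. The vector $v-u$ vanishes on the cells in $\mathcal Z$, so $v-u=\sum_{t\in\mathcal Z}c^t$ with $c^t\in E_{(t,t+2h)}$. Each of the two families $(b^t)$ and $(c^t)$ is orthogonal for every local matrix. Thus
\begin{equation}\label{pieces}
\sum_{t\in\mathcal Z}\bigl(|b^t|_{G_0}^2+|c^t|_{G_0}^2\bigr)
=|u|_{G_0}^2+|v-u|_{G_0}^2\le2|v|_{G_0}^2+3|u|_{G_0}^2\le2|v|_G^2 .
\end{equation}
Let $M=\lceil|I|/(2h)\rceil$. At most $M$ of the $b^t$ are non-zero. The vector $v-u$ is supported between the last point of $\mathcal Z$ before $I$ and the first one after $I$, so at most $M+1$ of the $c^t$ are non-zero. Each piece is supported in a short interval, where $|\cdot|_K\le|\cdot|_{G_0}$. The triangle and Cauchy--Schwarz inequalities and \eqref{pieces} give $|v|_K^2\le3M\cdot2|v|_G^2$.

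(iii) On short intervals, $|\cdot|_\Sigma^2\le\phi^{-1}|\cdot|_K^2\le\phi^{-1}|\cdot|_{G_0}^2$. With the same decomposition,
\[
|v|_\Sigma^2\le2|u|_\Sigma^2+2|v-u|_\Sigma^2=2\sum_{t\in\mathcal Z}\bigl(|b^t|_\Sigma^2+|c^t|_\Sigma^2\bigr)\le4\phi^{-1}|v|_G^2.\qedhere
\]
\end{proof}

By (ii), $\ker G\subset\ker K\subset\ker X$. The criterion \eqref{ms} is therefore a function on $\R^p/\ker G$. On this space $\Omega$ is a norm, by Lemma~\ref{lm:Q}(iii), so a minimizer exists.

The interval $(t-r,t+r)$ can be covered by $w_r^2$ windows. For $v\in E_{(t-r,t+r)}$, the constraint \eqref{sdp} and Lemma~\ref{lm:G}(ii) give
\begin{equation}\label{atoms}
|v|_K\le|v|_G\quad\text{if }w_r^2\le k,\qquad
|v|_K\le\sqrt{12/k}\;w_r|v|_G\quad\text{if }w_r^2>k .
\end{equation}
In both cases $|v|_K\le w_r|v|_G$, because $k\ge12$.

Fix a subspace $W_{t,r}\subset E_{(t-r,t+r)}$ that $G^{1/2}$ maps bijectively onto the range of $Q_{t,r}$. It has dimension at most $m$ and does not depend on the noise. Given $\delta$, define $\theta_{t,r}\in W_{t,r}$ by $G^{1/2}\theta_{t,r}=Q_{t,r}G^{1/2}\delta$. By Lemma~\ref{lm:Q}(iii), for every shift $\tau$,
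\begin{equation}\label{decomp}
\delta\equiv\sum_t\theta_{t,r_\tau(t)}\equiv\sum_{r,t}\pi_r\theta_{t,r}\pmod{\ker G},
\qquad\Omega(\delta)=\sum_{r,t}\pi_rw_r|\theta_{t,r}|_G .
\end{equation}

The next lemma is where averaging over shifts is used.

\begin{lm}\label{lm:active}
Let $s=s(\beta)\le k/225$. Let $\Omega_1$ be the sum of the terms of \eqref{pen} that do not vanish at $\beta$. Then $\Omega_1(\delta)\le4\sqrt s\,|\delta|_G$ for all $\delta$.
\end{lm}

\begin{proof}
By Lemma~\ref{lm:Q}(ii), $\Omega_1$ has at most $3s$ terms at each scale. There are at most $L$ scales $r\le k$, and $\pi_r\le1/r$, so
\[
\sum_{r\le k}\pi_rw_r^2\le\sum_{r\le k}\pi_r(1+2r/L)\le3 .
\]
By Cauchy--Schwarz and Lemma~\ref{lm:Q}(iii), these scales contribute at most $3\sqrt s\,|\delta|_G$. For the dyadic scales $r>k$, we use $w_r\le\sqrt{2r}$ and $|\theta_{t,r}|_G\le|\delta|_G$. They contribute at most
\[
3s\sum_{r>k}\sqrt{2/r}\;|\delta|_G\le\frac{15s}{\sqrt k}\,|\delta|_G\le\sqrt s\,|\delta|_G.\qedhere
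\]
\end{proof}

\begin{lm}\label{lm:transfer}
For all $\delta\in\R^p$,
\[
|\delta|_G\le\frac{\sqrt2}{\phi}\,|\delta|_K+\frac{22}{\phi\sqrt k}\,\Omega(\delta).
\]
\end{lm}

\begin{proof}
Write $\Omega=\Omega(\delta)$. If $\Omega=0$, then $|\delta|_G=0$, so assume $\Omega>0$. For $i=(t,r)$, put $a_i=\pi_r\theta_{t,r}$ and $w_i=w_r$, and omit the indices with $a_i=0$. By \eqref{atoms} and \eqref{decomp}, the sum of the $a_i$ with $w_i^2>k$ has $G$-seminorm at most $\Omega/\sqrt k$ and $K$-seminorm at most $\sqrt{12}\,\Omega/\sqrt k$.

For the remaining indices, take independent Bernoulli variables $\zeta_i$ with means
\[
p_i=\min\Bigl\{1,\frac{k|a_i|_G}{8w_i\Omega}\Bigr\},
\]
and put $B=\sum_i\zeta_ia_i/p_i$. Then $\E\sum_i\zeta_iw_i^2\le k/8$ and
\[
\E|B-\E B|_G^2\le\sum_{i:\,p_i<1}\frac{|a_i|_G^2}{p_i}\le\frac{8\Omega^2}{k}.
\]
The same variance bound holds for $|\cdot|_K$, by the first case of \eqref{atoms}. By Markov's inequality, with probability at least $1/4$ none of these three random quantities exceeds four times the bound on its mean. Fix such an outcome. Then the non-zero cells of $B$ can be covered by $k/2$ windows, and
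\[
|B-\delta|_G\le(\sqrt{32}+1)\frac{\Omega}{\sqrt k}\le\frac{7\Omega}{\sqrt k},\qquad
|B-\delta|_K\le(\sqrt{32}+\sqrt{12})\frac{\Omega}{\sqrt k}\le\frac{10\Omega}{\sqrt k}.
\]
Lemma~\ref{lm:G}(i), applied to $B$, gives $|\delta|_G\le\sqrt2\,\phi^{-1}(|\delta|_K+10\Omega/\sqrt k)+7\Omega/\sqrt k$. This implies the claim.
\end{proof}

\begin{lm}\label{lm:noise}
Let $\lambda$ be given by \eqref{lambda}. With probability at least $1-\eta$, for all $\delta\in\R^p$,
\[
\langle\varepsilon,X\delta\rangle_n\le\frac\lambda4\bigl(\sqrt{s_0}\,\|X\delta\|_n+\Omega(\delta)\bigr).
\]
\end{lm}

\begin{proof}
For a shift $\tau$ and a set $U\subset\{1,\ldots,q\}$ of size $s_0$, let $F_{\tau,U}=\sum_{t\in U}XW_{t,r_\tau(t)}$. This space has dimension at most $ms_0$. The number of pairs $(\tau,U)$ is $R\binom q{s_0}\le(eq/s_0)^{2s_0}$, since $R\le eq\le(eq/s_0)^{s_0}$. Put $z=2s_0\log(eq/s_0)+\log(1/\eta)$. By Gaussian concentration and a union bound, with probability at least $1-\eta$ the projection of $\varepsilon$ onto each $F_{\tau,U}$ has $\|\cdot\|_n$-norm at most
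\[
\frac{\sigma}{\sqrt n}\bigl(\sqrt{ms_0}+\sqrt{2z}\bigr)\le\sigma\sqrt{\frac{5(ms_0+z/2)}n}\le\frac\lambda4\sqrt{s_0}.
\]

Fix $\varepsilon$ in this event, and fix $\delta$ and $\tau$. Let $f_t=X\theta_{t,r_\tau(t)}$ and $M_\tau=\sum_t\|f_t\|_n$. By \eqref{decomp}, $X\delta=\sum_tf_t$. We may assume that $X\delta\ne0$, so that $M_\tau>0$. Let $f$ be the average of $s_0$ independent vectors, each equal to $M_\tau f_t/\|f_t\|_n$ with probability $\|f_t\|_n/M_\tau$. Every value of $f$ lies in some $F_{\tau,U}$. Moreover $\E f=X\delta$ and $\E\|f\|_n^2\le\|X\delta\|_n^2+M_\tau^2/s_0$. Hence
\[
\langle\varepsilon,X\delta\rangle_n=\E\langle\varepsilon,f\rangle_n\le\frac\lambda4\sqrt{s_0}\;\E\|f\|_n\le\frac\lambda4\bigl(\sqrt{s_0}\,\|X\delta\|_n+M_\tau\bigr).
\]
By \eqref{atoms}, $M_\tau\le\sum_tw_{r_\tau(t)}|\theta_{t,r_\tau(t)}|_G$. The average of this bound over $\tau$ is $\Omega(\delta)$.
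\end{proof}

\begin{proof}[Proof of Theorem~\ref{th:main}]
We work on the event of Lemma~\ref{lm:noise}, which does not depend on $\beta$. Since $\|X\delta\|_n\le|\delta|_K$, the first hypothesis of Lemma~\ref{lm:basic} holds with $\alpha=\sqrt{s_0}$. Let $s=s(\beta)\le2^{-19}\phi^2k$. Define $\Omega_1$ as in Lemma~\ref{lm:active}, and let $\Omega_2$ be the sum of the other terms. Lemmas~\ref{lm:active} and~\ref{lm:transfer} give
\[
\Omega_1(\delta)\le\frac{4\sqrt{2s}}\phi\,|\delta|_K+\frac{88}\phi\sqrt{\frac sk}\;\Omega(\delta)
\le\frac{4\sqrt{2s}}\phi\,|\delta|_K+\frac18\,\Omega(\delta).
\]
Lemma~\ref{lm:basic} now applies with $\Gamma=4\sqrt{2s}/\phi$. As $4\sqrt2+1/4\le6$, it yields \eqref{SI}.
\end{proof}

\section*{Appendix B.}

This appendix proves Theorems~\ref{th:gauss}, \ref{th:lower} and~\ref{th:grid}.

\begin{proof}[Proof of Theorem~\ref{th:gauss}]
The singular values of an $n\times d$ standard Gaussian matrix, $d\le n$, lie within $\sqrt d+u$ of $\sqrt n$ with probability at least $1-2e^{-u^2/2}$ \cite{DS}. Let $T$ be a union of $k$ windows. The space $\Psi^{1/2}E_T$ has dimension $d\le mkL\le n/64$. Taking $u=\sqrt n/4$, we obtain
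\[
\tfrac14|v|_\Psi^2\le\|Xv\|_n^2\le\tfrac94|v|_\Psi^2\qquad\text{for all }v\in E_T,
\]
with probability at least $1-2e^{-n/32}$. It suffices to consider windows that start in $\{1,\ldots,q\}$, so there are at most $q^k\le e^{n/64}$ sets $T$. A union bound gives (B) with $\Sigma=\frac94\Sigma_0+\mu\Jt$ and $\phi=\gamma/9$.

For the second part, apply Theorem~\ref{th:main} conditionally on $X$, with $\beta=\beta^*$. For $\delta=\hat\beta-\beta^*$, it gives $|\delta|_K\le6\lambda\sqrt s/\phi$ and $\Omega(\delta)\le144\lambda s/\phi^2$. Lemma~\ref{lm:transfer} and the bound on $s$ then give $|\delta|_G\le13\lambda\sqrt s/\phi^2$. Finally, $|\delta|_\Psi^2\le|\delta|_\Sigma^2\le4\phi^{-1}|\delta|_G^2$ by Lemma~\ref{lm:G}(iii).
\end{proof}

\begin{proof}[Proof of Theorem~\ref{th:lower}]
Put $\omega=\sigma/\sqrt n$ and $\nu=\sqrt{\omega/(2a)}$, so that $\nu\le1/20$. Let $(u_i,v_i)_{1\le i\le n/2}$ be an orthonormal basis for $\langle\cdot,\cdot\rangle_n$, and set
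\[
\xi_{2i-1}=\sqrt{1-\nu^2}\,u_i+\nu v_i,\qquad\xi_{2i}=\sqrt{1-\nu^2}\,u_i-\nu v_i .
\]
The Gram matrix has $2\times2$ diagonal blocks with off-diagonal entry $1-2\nu^2$. Its smallest eigenvalue is $2\nu^2=\omega/a$, and the odd columns are orthonormal. Consider the event
\[
\langle v_1,\varepsilon\rangle_n\le3\omega,\qquad
\sum_{j\text{ odd}}\langle\xi_j,\varepsilon\rangle_n^2\ge0.49\,\omega^2\,\frac n2 .
\]
It has probability at least $0.99$. This follows from the Gaussian tail and from the bound $\mathbb P(\chi_d^2\le(1-u)d)\le e^{-du^2/4}$, with $d=n/2\ge100$ and $u=0.51$.

On this event, suppose that for some $\lambda,\mu\ge0$ the solution $b=\hat\beta^{SL}$ satisfies $\|\Delta\|_n^2\le a\omega/100$, where $\Delta=X(b-\beta^*)$. The eigenvalue bound gives $|b-\beta^*|_2\le a/10$. Hence
\[
b_1\ge0.9a,\qquad b_2\le-0.9a,\qquad|b_3|\le0.1a,\qquad\max_j|(\Jt b)_j|\le4.4a .
\]
The optimality conditions read
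\[
g_j:=\langle\xi_j,\varepsilon-\Delta\rangle_n=\frac\lambda2z_j+\mu(\Jt b)_j,
\]
with $|z_j|\le1$, $z_1=1$ and $z_2=-1$. Therefore
\[
g_1-g_2=\lambda+\mu(2b_1-3b_2+b_3)\ge\lambda+4.4a\mu\ge\max_j|g_j| .
\]
On the other hand,
\[
g_1-g_2=2\nu\langle v_1,\varepsilon-\Delta\rangle_n\le6\nu\omega+\frac{\nu\sqrt{a\omega}}5\le0.45\,\omega .
\]
Bessel's inequality for the odd columns and the triangle inequality now give
\[
\|\Delta\|_n\ge(0.7-0.45)\,\omega\sqrt{n/2}>\sigma/10 .
\]
This contradicts $\|\Delta\|_n^2\le a\omega/100\le\sigma^2/100$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{th:grid}]
Write $Q_{\tau,r,D}=\Pi_D-\Pi_{D\setminus\Lambda_{\tau,r}}$. This is an orthogonal projector of rank at most $4rm$, since $D\cap\Lambda_{\tau,r}$ consists of at most one row and one column of $D$. For $r<R$, distinct squares of $\mathcal D_{\tau,r}$ are at distance at least two, so by locality
\[
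\sum_{D\in\mathcal D_{\tau,r}}Q_{\tau,r,D}=\Pi_{\Lambda_{\tau,2r}^c}-\Pi_{\Lambda_{\tau,r}^c}.
\]
As $\Lambda_{\tau,1}=\Z^2$, these sums telescope. Adding the term $r=R$, we get for each $\tau$
\begin{equation}\label{res2}
\sum_{r,D}Q_{\tau,r,D}=\Pi_{\Z^2}.
\end{equation}

\emph{Active terms.} As in Lemma~\ref{lm:Q}(ii), $Q_{\tau,r,D}\Sigma^{1/2}\beta=0$ unless $\beta$ is non-zero on a cell of $\Lambda_{\tau,r}$ within distance one of $D$. A given cell belongs to $\Lambda_{\tau,r}$ for a fraction at most $2/r$ of the shifts, and is within distance one of at most four sets in $\mathcal D_{\tau,r}$. Let $\Omega_1$ collect the terms of \eqref{pen2} that do not vanish at $\beta$. By Cauchy--Schwarz and \eqref{res2},
\begin{equation}\label{act2}
\Omega_1(\delta)^2\le|\delta|_\Sigma^2\sum_r\frac{8s(\beta)}r\,(8rm+4x)\le64\,s(\beta)H\,|\delta|_\Sigma^2 .
\end{equation}

\emph{Noise.} Let $g\sim\mathcal N(0,I_p)$. There are at most $(2N)^5$ triples $(\tau,r,D)$. By Gaussian concentration, with probability at least $1-\eta$ they all satisfy $|Q_{\tau,r,D}\,g|_2\le2\sqrt{rm}+\sqrt{2x}$. Averaging \eqref{res2} over $\tau$ then gives
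\begin{equation}\label{noise2}
g'\Sigma^{1/2}\delta\le\Omega(\delta)\qquad\text{for all }\delta .
\end{equation}
In case (i), $X'\varepsilon/n$ has the law of $\sigma n^{-1/2}\Sigma^{1/2}g$. In case (ii), given $\varepsilon$, it has the law of $\|\varepsilon\|_nn^{-1/2}\Sigma^{1/2}g$, and $\|\varepsilon\|_n\le2\sigma$ with probability at least $1-e^{-n/2}\ge1-\eta$. In both cases the first hypothesis of Lemma~\ref{lm:basic} holds with $\alpha=0$, with probability at least $1-2\eta$.

\emph{Design.} We claim that for all $\delta$,
\begin{equation}\label{des2}
|\delta|_\Sigma\le\sqrt2\,\bigl(\|X\delta\|_n+\Omega(\delta)/\sqrt n\bigr).
\end{equation}
This is immediate in case (i). In case (ii) we use \cite[Theorem 1]{ZKSS}, in the following form stated in \cite{KKMR3}. Let $F\ge0$ be continuous, and suppose that with probability at least $1-\eta$ we have $g'\Sigma^{1/2}\delta\le F(\delta)$ for all $\delta$. If $n\ge196\log(12/\eta)$, then with probability at least $1-4\eta$ we have $|\delta|_\Sigma^2\le2n^{-1}(|X\delta|_2+F(\delta))^2$ for all $\delta$. Our assumption on $n$ implies this sample size condition, and by \eqref{noise2} we may take $F=\Omega$. This proves \eqref{des2}.

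Let $s(\beta)\le s$. In case (ii), combining \eqref{act2}, \eqref{des2} and $n\ge2^{13}sH$ gives
\[
\Omega_1(\delta)\le\sqrt{128\,s(\beta)H}\;\|X\delta\|_n+\tfrac18\Omega(\delta).
\]
In case (i) the same inequality follows from \eqref{act2} alone. Lemma~\ref{lm:basic}, with $\Gamma^2=128\,s(\beta)H$ and $\lambda^2=64\sigma^2/n$, completes the proof.
\end{proof}

\end{document}
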